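# A Short Proof of Safe Learning for Controlled Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brogat-Motte, Rudi and Bonalli proposed a kernel method that learns a controlled stochastic system while testing only safe controls. Their main theorem guarantees safety, bounds the number of iterations, and bounds the final estimation error. We give a short, self-contained proof from three lemmas, which also establish the two rates that the original argument imports. The main simplification is in the stopping bound, which we read off a single Fourier series, with no eigenvalue estimates, low-rank approximations or sampling inequalities. The proof also removes the arbitrarily small losses in both exponents. One correction is necessary: the printed theorem uses the same symbol for the Matérn index and the Sobolev order of the kernel, and is false if read literally. We prove it under each of the two consistent readings and show that the resulting stopping exponent is optimal.

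## 1 Introduction

To identify a controlled stochastic system one has to run it, and running it can do harm. A drone that calibrates itself in gusty air, for instance, must judge whether a manoeuvre is safe before flying it. Brogat-Motte, Rudi and Bonalli [1] address this difficulty by growing a set of certified controls with kernel confidence bounds. Their main result [1, Theorem 5.1] says that the method tests only safe controls, stops after polynomially many iterations, and is then accurate on the whole certified set. Its proof passes through seven lemmas and takes both of its rates from elsewhere: a bound on the information gain of Matérn kernels, and a Sobolev-norm bound for a density estimator [2].

**Outline of contributions.**

- **A short and complete proof.** The confidence bounds are one application of the Cauchy–Schwarz inequality. The stopping bound comes from estimating one determinant in two ways. The density rate comes from Fourier inversion. Besides textbook linear algebra and Fourier analysis, we use only the bounded differences inequality.
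- **Slightly stronger guarantees.** Both exponents are attained at their endpoints. Joint Sobolev regularity of the density is not needed, and the uncertainty need not be maximized exactly.
- **A necessary correction.** The printed theorem combines the smoothness hypothesis suited to one kernel with the stopping exponent of a smoother one. We show that no Matérn kernel achieves this combination. Our theorem covers both kernels, each with its optimal exponent.

## 2 Background

We work in the setting of [1].

**Controlled SDE.** Controls $u_\theta$ are indexed by a compact set $D\subset\mathbb R^m$. The state $X_\theta(t)\in\mathbb R^n$ solves

$$dX(t)=b\big(X(t),u_\theta(t,X(t))\big)\,dt+a\big(X(t),u_\theta(t,X(t))\big)\,dW(t),\qquad X(0)\sim p_0. \tag{1}$$

Put $d\triangleq m+1$ and $Z\triangleq D\times[0,T_{\max}]\subset\mathbb R^d$. For $z=(\theta,t)\in Z$, let $p(z,\cdot)$ be the density of $X_\theta(t)$.

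**Safe and resetting controls.** Two measurable subsets of $\mathbb R^n$ are given: the safe region $\{g\ge0\}$ and the reset region $\{h\ge0\}$. Define

$$s(z)\triangleq\int_{\{g\ge0\}}p(z,x)\,dx,\qquad r(z)\triangleq\int_{\{h\ge0\}}p(z,x)\,dx,\qquad s^\infty(\theta,T)\triangleq\inf_{t\in[0,T]}s(\theta,t).$$

**Learning problem.** An experiment is a triple $(\theta,t,T)$ with $\theta\in D$ and $0\le t\le T\le T_{\max}$. It runs $Q$ fresh independent trajectories under $u_\theta$ up to time $T$ and records their states at time $t$. Given $\varepsilon,\xi\in[0,1]$, the task is to estimate $p$, $s$ and $r$ using only experiments that satisfy

$$s^\infty(\theta,T)\ge1-\varepsilon\qquad\text{and}\qquad r(\theta,T)\ge1-\xi. \tag{2}$$

### 2.1 Related work

The method of [1] descends from safe Bayesian optimization [3]. The variance identity behind our confidence bound is Proposition 1 of Vakili et al. [4]. See also [5, Proposition 3.8] and, for noise of bounded energy, [6].

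Bounding successive variances through a log-determinant, the information gain, is standard in bandit theory [7, 8]. The difficulty lies in estimating that determinant. Seeger et al. [9] bound it by a sum over Mercer eigenvalues, in expectation over random points. Vakili et al. [10] treat arbitrary points but assume uniformly bounded eigenfunctions. Janz, Akhavan and Tsybakov [11] note that this assumption appears to be unverified for Matérn kernels, and they prove the sharp rate without it. They use a sampling inequality to build low-rank approximations, deduce a bound on the effective dimension, and integrate it over the regularization parameter. Local versions, also based on low-rank approximation, appear in [12, 13]. The argument in [13] ends with the same comparison of a sum and an integral as ours.

The information gain rate is therefore known, and our contribution to it is a more direct derivation. We truncate and periodize the kernel as Bachmayr, Cohen and Migliorati [14, Section 2] do for Gaussian random fields. Their main difficulty is to keep the Fourier coefficients nonnegative, whereas for an upper bound we can simply take absolute values. A related majorization of Chebyshev expansions is used for entire kernels in [11, Proposition 13].

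Controlling the uniform error of a density estimator through the empirical characteristic function goes back to Parzen [15]; see [16] for the sinc kernel. Our lower bound uses the usual bump functions, as in [17].

## 3 Assumptions

The first two assumptions are those of [1].

**Assumption 1 (Initial safe controls).** We are given a nonempty set $S_0\subset Z$ on which $s\ge1-\varepsilon$.

**Assumption 2 (Initial resetting controls).** We are given a nonempty set $R_0\subset Z$ on which $r\ge1-\xi$.

**The kernel.** Let $k(z,z')=\kappa(z-z')$ be a Matérn kernel of *Sobolev order* $\tau>d/2$. Thus $\kappa$ is real, even and continuous, and its Fourier transform lies between two positive multiples of $(1+|\omega|)^{-2\tau}$. Its reproducing kernel Hilbert space $\mathcal G$ on $Z$ is the space of restrictions of $H^\tau(\mathbb R^d)$, with an equivalent norm [18, Chapter 10]. The customary *Matérn index* of this kernel is $\tau-d/2$.

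**Assumption 3 (Smoothness of system dynamics).** For some $\nu>n/2$,

$$M\triangleq\sup_{z\in Z}\|p(z,\cdot)\|_{H^\nu(\mathbb R^n)}<\infty,\qquad B\triangleq\sup_{x\in\mathbb R^n}\|p(\cdot,x)\|_{\mathcal G}<\infty.$$

Sobolev functions are identified with their continuous representatives. For $\tau=\nu$ this is Assumption 3 of [1], without its further requirement that $p\in H^\nu(\mathbb R^{n+d})$.

**The regions.** We take

$$V\triangleq\max\big(1,\ \mathrm{vol}\{g\ge0\},\ \mathrm{vol}\{h\ge0\}\big)<\infty.$$

This condition is implicit in [1], where the two volumes enter as constants (Lemma A.7 there). Without it the integrals (4) below need not exist. Remark 1 treats regions of infinite volume. Since $s$ and $r$ are integrals of the bounded $\mathcal G$-valued map $x\mapsto p(\cdot,x)$, they belong to $\mathcal G$ and have norm at most $VB$.

## 4 The method

We recall the method of [1] with its regularization $\lambda=N^{-1}$, so that $K+N\lambda I=K+I$.

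### 4.1 Initialization

The initial feasible set $\Gamma_0$ consists of the triples $(\theta,t,T)$ with $\{\theta\}\times[0,T]\subset S_0$ and $(\theta,T)\in R_0$.

### 4.2 System estimation

Experiment $i\ge1$ is a triple $(\theta_i,t_i,T_i)$. Write $z_i=(\theta_i,t_i)$. Given the past, the recorded states $X_{i1},\dots,X_{iQ}$ are independent with density $p(z_i,\cdot)$. They give the estimate

$$\hat p_{z_i}(x)\triangleq\frac1Q\sum_{j=1}^Q\rho_R(x-X_{ij}),\qquad \rho_R(x)\triangleq\int_{|\omega|\le R}e^{2\pi\mathrm i\,\omega\cdot x}\,d\omega. \tag{3}$$

In [1], $\rho_R$ is written in its Bessel form $R^{n/2}|x|^{-n/2}J_{n/2}(2\pi R|x|)$. The two probabilities are estimated by

$$\hat s_{z_i}\triangleq\int_{\{g\ge0\}}\hat p_{z_i}(x)\,dx,\qquad \hat r_{z_i}\triangleq\int_{\{h\ge0\}}\hat p_{z_i}(x)\,dx. \tag{4}$$

After $N$ experiments, let $K\triangleq(k(z_i,z_j))_{i,j\le N}$ and $\mathbf k(z)\triangleq(k(z,z_i))_{i\le N}$. The regression weights and the uncertainty are

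$$w(z)\triangleq(K+I)^{-1}\mathbf k(z),\qquad \sigma_N^2(z)\triangleq k(z,z)-\mathbf k(z)^\top w(z).$$

The three models are

$$\hat p_N(z,x)\triangleq\sum_{i\le N}w_i(z)\hat p_{z_i}(x),\qquad \hat s_N(z)\triangleq\sum_{i\le N}w_i(z)\hat s_{z_i},\qquad \hat r_N(z)\triangleq\sum_{i\le N}w_i(z)\hat r_{z_i}.$$

Empty sums are zero, so $\sigma_0^2=\kappa(0)$.

### 4.3 Safe sampling

The confidence parameters are any numbers with

$$\beta_N^s\ge(1+\|s\|_{\mathcal G}^2)^{1/2},\qquad \beta_N^r\ge(1+\|r\|_{\mathcal G}^2)^{1/2}. \tag{5}$$

This allows the values $1+\|s\|_{\mathcal G}$ and $1+\|r\|_{\mathcal G}$ obtained in [1], and any upper bounds on them. For $N\ge1$, the feasible set $\Gamma_N$ consists of $\Gamma_0$ and all triples $(\theta,t,T)$ such that

$$\inf_{t'\in[0,T]}(\hat s_N-\beta_N^s\sigma_N)(\theta,t')\ge1-\varepsilon\qquad\text{and}\qquad(\hat r_N-\beta_N^r\sigma_N)(\theta,T)\ge1-\xi. \tag{6}$$

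The method stops at the first $N\ge0$ for which $\sigma_N(\theta,t)<\eta$ for every $(\theta,t,T)\in\Gamma_N$. Until then, the next experiment is any triple of $\Gamma_N$ with $\sigma_N(\theta,t)\ge\eta$. The maximizer of $\sigma_N$ used in [1] is one such choice.

## 5 Safety and estimation guarantees for Sobolev dynamics

The following theorem is proved in Appendix A.

**Theorem 5.1 (Safe learning of Sobolev dynamics).** *In the setting of Section 3, let $\eta>0$ and $\delta\in(0,1)$, and set $R=Q^{1/(n+2\nu)}$. Fix $\alpha\in[\frac{d}{2\tau},1)$. There are constants $c_1,\dots,c_5>0$, independent of $N,Q,\delta,\eta$, with the following properties.*

- ***(Stopping):*** *Every run stops after at most $c_2\,\eta^{-2/(1-\alpha)}$ iterations.*

*With probability at least $1-\delta$, the next two statements hold at every iteration $N$ such that $N=0$ or*

$$c_1\log(4N/\delta)^{1/2}\,Q^{\frac{n-2\nu}{2n+4\nu}}\le N^{-1/2}. \tag{7}$$

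- ***(Safety):*** *Every triple selected so far, and every triple of $\Gamma_N$, satisfies (2).*
- ***(Estimation):*** *If the method stops at $N$, then for every $(\theta,t,T)\in\Gamma_N$, with $z=(\theta,t)$,*

$$\|\hat p_N(z,\cdot)-p(z,\cdot)\|_\infty\le c_3\eta,\qquad|\hat s_N(z)-s(z)|\le c_4\eta,\qquad|\hat r_N(z)-r(z)|\le c_5\eta.$$

Condition (7) is the sampling condition of [1], without the arbitrarily small increase in $n$ required there. The stopping bound is printed in [1] for all $\alpha>d/(d+2\nu)$, with a Matérn kernel described as having Sobolev smoothness $\nu$. There are two consistent readings.

- **If $\nu$ is the Matérn index**, then $\tau=\nu+d/2$, and smoothness in $z$ is measured in the space $\mathcal G$ of that kernel. Here $d/(2\tau)=d/(d+2\nu)$. Theorem 5.1 gives every printed conclusion, and also the endpoint value of $\alpha$.
- **If $\nu$ is the Sobolev order**, then $\tau=\nu$ and the printed smoothness assumption suffices. Theorem 5.1 gives the printed safety and estimation guarantees, and the stopping bound for $\alpha\ge d/(2\nu)$.

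We do not prove the printed exponent under the printed smoothness assumption, because that combination is false.

**Proposition 5.2 (Optimality of the stopping exponent).** *Let $Z=[0,1]^d$, $\varepsilon,\xi\in(0,1)$ and $\nu>\frac12\max(n,d)$. Run the method of [1] with a fixed Matérn kernel and a fixed rule for breaking ties. Suppose that one of the following holds.*

1. *The kernel has Sobolev order $\tau=\nu$.*
2. *The order $\tau$ is arbitrary, $n=1$ and $\nu>1+d/2$. The density guarantee of Theorem 5.1 holds for every system that satisfies Assumptions 1–3 of [1] and has bounded regions and $s,r\in\mathcal G$. Its constants may depend on the system.*

*Then there is a system satisfying Assumptions 1–3 of [1], with bounded regions, on which the method takes at least $c\,\eta^{-4\nu/(2\nu-d)}$ iterations, for some $c>0$ and all small $\eta$.*

The exponent $4\nu/(2\nu-d)$ equals $2/(1-\alpha)$ at $\alpha=d/(2\nu)$, so it matches Theorem 5.1. For example, take $n=m=1$ and $\nu=3$. The printed statement promises $O(\eta^{-\gamma})$ iterations for every $\gamma>8/3$, while the true order is $\eta^{-3}$. Case 2 shows that a different Matérn kernel cannot repair this. The proposition is proved in Appendix B and plays no part in the proof of the theorem.

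**Remark 1 (Regions of infinite volume).** Algorithm 2 of [1] allows (4) to be replaced by the fraction of the samples that fall in each region. With this choice, Theorem 5.1 holds for arbitrary measurable regions, provided that $s,r\in\mathcal G$, as (5) already presupposes.

## 6 Conclusion

The guarantees of [1] rest on three independent facts. Regression errors are at most a constant times $\sigma_N$ when the data errors have bounded sum of squares. The uncertainty at the selected point can be large only a limited number of times. Each batch of trajectories estimates its own density uniformly well. Only the third fact involves probability, and the second involves neither the dynamics nor the feasible sets. As in [1], the size of the final set $\Gamma_N$ is left open.

## A Proofs

### A.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the order on Hermitian matrices. The Fourier transform is $\mathcal Ff(\omega)=\int f(x)e^{-2\pi\mathrm i\,\omega\cdot x}dx$, and $\|f\|_{H^\nu}^2=\int(1+|\omega|^2)^\nu|\mathcal Ff|^2$. The constant $C$ may change from one occurrence to the next. It never depends on $N,Q,\delta,\eta$ or on the selected points.

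We use the *bounded differences inequality* [19]. If $Y$ is a function of $Q$ independent variables, and changing any one of them changes $Y$ by at most $c$, then $\mathbb P(Y>\mathbb EY+u)\le e^{-2u^2/(Qc^2)}$ for all $u>0$.

### A.2 Proofs organization

Sections A.3, A.4 and A.5 prove one lemma each, on the confidence intervals, the number of iterations, and the density estimate at a fixed point. The three lemmas are independent of one another. Section A.6 combines them.

### A.3 Proof of the validity of confidence intervals

One deterministic inequality serves all three models.

**Lemma A.1 (Confidence intervals).** *For all $f\in\mathcal G$, $y\in\mathbb R^N$ and $z\in Z$,*

$$\Big|\sum_{i\le N}w_i(z)y_i-f(z)\Big|\le\sigma_N(z)\Big(\|f\|_{\mathcal G}^2+\sum_{i\le N}(y_i-f(z_i))^2\Big)^{1/2}.$$

*Proof.* Write $w=w(z)$ and $\zeta\triangleq k(z,\cdot)-\sum_iw_ik(z_i,\cdot)$. Since $(K+I)w=\mathbf k(z)$,

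$$\|\zeta\|_{\mathcal G}^2+|w|^2=k(z,z)-2w^\top\mathbf k(z)+w^\top(K+I)w=\sigma_N^2(z). \tag{8}$$

By the reproducing property,

$$\sum_iw_iy_i-f(z)=-\langle\zeta,f\rangle_{\mathcal G}+\sum_iw_i\,(y_i-f(z_i)).$$

Now apply the Cauchy–Schwarz inequality in $\mathcal G\oplus\mathbb R^N$. ∎

### A.4 Proof of the sample complexity bound

Each iteration multiplies $\det(I+K)$ by at least $1+\eta^2$. A Fourier series shows that this determinant grows subexponentially in $N$.

**Lemma A.2 (Number of uncertain points).** *Let $\alpha\in[\frac d{2\tau},1)$. If $z_1,\dots,z_N\in Z$ satisfy $\sigma_{i-1}(z_i)\ge\eta$ for every $i$, then $N\le c_2\,\eta^{-2/(1-\alpha)}$, where $c_2$ depends only on $k$, $Z$ and $\alpha$.*

*Proof.* We may assume $N\ge1$, so that $\eta^2\le\sigma_0^2=\kappa(0)$. By the Schur complement formula, adding the point $z_i$ multiplies $\det(I+K)$ by $1+\sigma_{i-1}^2(z_i)$. Hence

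$$\log\det(I+K)\ge N\log(1+\eta^2)\ge\frac{N\eta^2}{1+\kappa(0)}. \tag{9}$$

For the upper bound, fix a cube $(-L/2,L/2)^d$ containing $Z-Z$. Fix a smooth, real, even function $\chi$ that is compactly supported in this cube and equals $1$ on $Z-Z$. The Fourier coefficients of $\chi\kappa$ on the cube are the real numbers

$$\mu_j=L^{-d}\int\mathcal F\chi(\omega)\,\mathcal F\kappa(j/L-\omega)\,d\omega,\qquad j\in\mathbb Z^d.$$

We have $\mathcal F\kappa(j/L-\omega)\le C(1+|j/L|)^{-2\tau}(1+|\omega|)^{2\tau}$ by the triangle inequality, and $\mathcal F\chi$ decays faster than any power. Therefore $|\mu_j|\le C(1+|j|)^{-2\tau}$. This is summable, so $\chi\kappa$ equals its Fourier series on the cube. Evaluating the series at the differences $z_i-z_{i'}$ gives

$$K=\sum_j\mu_jv_jv_j^*\preceq\sum_j|\mu_j|\,v_jv_j^*,\qquad v_j\triangleq\big(e^{2\pi\mathrm i\,j\cdot z_i/L}\big)_{i\le N},\qquad|v_j|^2=N.$$

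For any $A\succeq I$ and any vector $v$,

$$\det(A+vv^*)=(1+v^*A^{-1}v)\det A\le(1+|v|^2)\det A.$$

Add the terms $|\mu_j|v_jv_j^*$ to $I$ one at a time and pass to the limit. As the determinant is monotone on positive definite matrices,

$$\log\det(I+K)\le\sum_j\log(1+N|\mu_j|)\le\int_{\mathbb R^d}\log\big(1+CN|\omega|^{-2\tau}\big)\,d\omega=CN^{d/(2\tau)}. \tag{10}$$

The second inequality holds because $|\omega|\le\sqrt d\,(1+|j|)$ on $j+[0,1)^d$. The integral converges because $2\tau>d$, and the equality follows by rescaling $\omega$ by $N^{1/(2\tau)}$.

Together, (9) and (10) give $N\eta^2\le CN^{d/(2\tau)}\le CN^\alpha$, which is the claim. ∎

### A.5 Proof of the learning rate at fixed $(\theta,t)$

The estimator (3) inverts the empirical characteristic function on a ball, so we bound its error in the frequency domain.

**Lemma A.3 (Density estimation).** *Let $q$ be a density with $\|q\|_{H^\nu(\mathbb R^n)}\le M$, where $\nu>n/2$. Let $\hat q$ be the estimator (3) built from $Q$ independent samples $X_j$ of $q$, with $R=Q^{1/(n+2\nu)}$. There is $C_0\ge1$, depending only on $n,\nu,M$, such that for every $\ell\ge1$,*

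$$\mathbb P\Big(\|\hat q-q\|_\infty>C_0\,\ell^{1/2}\,Q^{\frac{n-2\nu}{2n+4\nu}}\Big)\le e^{-\ell}.$$

*Proof.* By the Cauchy–Schwarz inequality,

$$\int_{|\omega|>R}|\mathcal Fq|\le M\Big(\int_{|\omega|>R}|\omega|^{-2\nu}d\omega\Big)^{1/2}=CR^{n/2-\nu}.$$

In particular $\mathcal Fq$ is integrable, and Fourier inversion gives

$$\|\hat q-q\|_\infty\le Y+CR^{n/2-\nu},\qquad Y\triangleq\int_{|\omega|\le R}\Big|\frac1Q\sum_{j=1}^Qe^{-2\pi\mathrm i\,\omega\cdot X_j}-\mathcal Fq(\omega)\Big|\,d\omega.$$

Let $U$ be the volume of the ball $\{|\omega|\le R\}$, so $U=CR^n$. The exponentials are independent, with modulus $1$ and mean $\mathcal Fq(\omega)$. Their average thus has variance at most $1/Q$, and $\mathbb EY\le UQ^{-1/2}$. Changing one sample changes $Y$ by at most $2U/Q$. By bounded differences, with probability at least $1-e^{-\ell}$,

$$Y\le(1+\sqrt{2\ell})\,UQ^{-1/2}.$$

Finally, the choice of $R$ gives $R^nQ^{-1/2}=R^{n/2-\nu}=Q^{\frac{n-2\nu}{2n+4\nu}}$. ∎

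### A.6 Proof of safe learning of controlled Sobolev dynamics

*Proof of Theorem 5.1.* Every selected point satisfies $\sigma_{i-1}(z_i)\ge\eta$, so Lemma A.2 gives the stopping bound. Set

$$c_1\triangleq C_0V,\qquad c_3\triangleq(1+B^2)^{1/2},\qquad c_4\triangleq(1+\|s\|_{\mathcal G}^2)^{1/2},\qquad c_5\triangleq(1+\|r\|_{\mathcal G}^2)^{1/2}.$$

The positive integers that satisfy (7) form a deterministic interval $\{1,\dots,\bar N\}$. If it is empty, put $\bar N=0$; there are then no data errors to control. Otherwise, apply Lemma A.3 to each experiment conditionally on the past, with $\ell=\log(4\bar N/\delta)$. By a union bound, with probability at least $1-\delta/4$, every experiment $i\le\bar N$ that is performed satisfies

$$\|\hat p_{z_i}-p(z_i,\cdot)\|_\infty\le V^{-1}\bar N^{-1/2}.$$

We work on this event. By (4), each of the errors $|\hat p_{z_i}(x)-p(z_i,x)|$, $|\hat s_{z_i}-s(z_i)|$ and $|\hat r_{z_i}-r(z_i)|$ is at most $\bar N^{-1/2}$. For $N\le\bar N$, the sum of squares in Lemma A.1 is therefore at most $1$ for each of the targets $f=p(\cdot,x)$, $f=s$ and $f=r$. Hence, everywhere on $Z$,

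$$\sup_x|\hat p_N(\cdot,x)-p(\cdot,x)|\le c_3\sigma_N,\qquad|\hat s_N-s|\le c_4\sigma_N,\qquad|\hat r_N-r|\le c_5\sigma_N. \tag{11}$$

*Safety.* The triples of $\Gamma_0$ satisfy (2) by Assumptions 1 and 2. By (5) and (11), we have $s\ge\hat s_N-\beta_N^s\sigma_N$ and $r\ge\hat r_N-\beta_N^r\sigma_N$, so (6) implies (2). Thus (2) holds on $\Gamma_N$ for every $N\le\bar N$. This includes the selected triples, since the $i$-th one lies in $\Gamma_{i-1}$.

*Estimation.* When the method stops, $\sigma_N<\eta$ on $\Gamma_N$, and (11) gives the three bounds. ∎

*Proof of Remark 1.* Take $c_1=C_0$. The exponent of $Q$ in (7) exceeds $-1/2$, so (7) gives $Q\ge\bar N\ell$. By bounded differences, a sample fraction has error larger than $\bar N^{-1/2}$ with conditional probability at most $2e^{-2Q/\bar N}\le e^{-\ell}$. All three kinds of data error are thus at most $\bar N^{-1/2}$, except with probability at most $3\bar Ne^{-\ell}<\delta$. The rest of the proof is unchanged. ∎

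## B Optimality of the stopping exponent

*Proof of Proposition 5.2.* Let $q$ be the standard normal density on $\mathbb R^n$. Take both regions to be a centered ball of radius at least $1$ and of $q$-probability at least $1-\min(\varepsilon,\xi)$. The system $dX=-X\,dt+\sqrt2\,dW$ with $X(0)\sim q$ has $p(z,\cdot)=q$. Extended beyond $Z$ by a smooth cutoff in $z$, this density satisfies the assumptions of [1] with $S_0=R_0=Z$.

Every triple is then feasible. The points $z_i$ and the stopping index $N=N(\eta)$ therefore do not depend on the data, and $\sigma_N<\eta$ on all of $Z$. Also $N\ge1$ for small $\eta$. We show below that in both cases

$$\|f\|_\infty\le C\eta\Big(\|f\|_{H^\nu}+\Big(\sum_{i\le N}f(z_i)^2\Big)^{1/2}\Big)\qquad\text{for all }f\in C_c^\infty((0,1)^d). \tag{12}$$

**From (12) to the lower bound.** Split $Z$ into $J^d$ equal cubes, where $J=\lceil N^{1/(2\nu)}\rceil$. The interior of one of them contains at most $NJ^{-d}$ of the points $z_i$, counted with multiplicity. Let $f$ be a fixed smooth bump with $\|f\|_\infty=1$, rescaled to be supported in that interior. Then $\|f\|_{H^\nu}^2\le CJ^{2\nu-d}$ and $\sum_if(z_i)^2\le NJ^{-d}$. Both are at most $CN^{1-d/(2\nu)}$. So (12) gives $1\le C\eta^2N^{1-d/(2\nu)}$, which is the lower bound.

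**Case 1.** Here $\|f\|_{\mathcal G}\le C\|f\|_{H^\nu}$, so (12) follows from Lemma A.1 with $y=0$.

**Case 2.** Let $E$ be the closure of $C_c^\infty((0,1)^d)$ in $H^\nu(\mathbb R^d)$. Since $\nu>1+d/2$, its elements are $C^1$ and vanish at $t=0$. Fix $\psi\in C_c^\infty((-1,1))$ with $\psi'(0)=1$. For $f\in E$ of small norm,

$$p_f(z,x)\triangleq q(x)+f(z)\psi'(x)$$

is a positive density in $x$, with distribution function $F(z,x)=\int_{-\infty}^xq+f(z)\psi(x)$.

This density arises from (1) with $a=0$, $b(x,u)=u$, $p_0=q$ and $u_\theta=-\psi\,\partial_tf/p_f$. Indeed, this control is continuous and uniformly Lipschitz in $x$. Along each trajectory, $F(\theta,t,X(t))$ has derivative $\psi\,\partial_tf+p_fu_\theta=0$, so it stays uniformly distributed on $(0,1)$.

The density $p_f$ satisfies the smoothness assumption of [1], and $s,r$ are the same constants as before. With $S_0=R_0=Z$, the method therefore selects the same points and stops at the same $N(\eta)$.

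Define the bounded operator $L_\eta:C(Z)\to C(Z)$ by $L_\eta f(z)\triangleq\sum_{i\le N}w_i(z)f(z_i)$. Apply the assumed density guarantee at $x=0$ with $\delta=1/2$, and let $Q\to\infty$ with $\eta$ fixed. By Lemma A.3, $\hat p_{z_i}(0)\to q(0)+f(z_i)$ in probability. Hence

$$\|(L_\eta-I)(q(0)+f)\|_\infty\le c_3(f)\,\eta.$$

Subtracting the case $f=0$ and rescaling $f$, we get $\sup_\eta\eta^{-1}\|L_\eta f-f\|_\infty<\infty$ for every $f\in E$. The uniform boundedness principle then gives $\|L_\eta f-f\|_\infty\le C\eta\|f\|_{H^\nu}$. Finally, (8) gives $|w(z)|\le\sigma_N(z)<\eta$, so $\|L_\eta f\|_\infty\le\eta\,(\sum_if(z_i)^2)^{1/2}$. Adding the last two bounds proves (12). ∎
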